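# A Short Proof of the Regret Bound for Context-Based Dynamic Pricing with Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the context-based pricing of $n$ low-sale products whose demand functions fall into $m$ unknown clusters. Miao et al. (2022) showed that their Clustered Semi-Myopic Pricing (CSMP) policy has regret $O(d^2\log^2(dT)/\min_i q_i^2+d\sqrt{mT}\log T)$, where $d$ is the covariate dimension, $T$ is the horizon, and $q_i$ is the probability that product $i$ is viewed. We give a short, self-contained proof of this bound for the same policy, assumptions, and tuning parameters. The proof treats the price perturbation as a second noise sequence, so that the inequality which controls the estimation error also shows that the prices are informative. No matrix concentration inequality or block-matrix eigenvalue bound is needed, and a single lemma covers both products and clusters. A few further lines make the leading term of the regret independent of the covariate variation constant.

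## 1. Introduction

A retailer who prices dynamically has to learn demand from sales, and a product with few customers provides little to learn from. Miao et al. (2022) documented how common such products are in online retailing and proposed to pool their data. Their CSMP policy groups products whose estimated demand parameters are close, estimates demand from the pooled data, and charges a randomly perturbed myopic price. Their main theorem shows that the leading term of the regret grows with the number of clusters rather than the number of products.

The difficulty in the theorem is to show that the smallest eigenvalue of the empirical information matrix grows quickly enough. Prices depend on past data, and covariates may be adversarial. The size of each perturbation also depends on the estimated clusters, which in turn depend on earlier perturbations. This paper shows that these issues can be settled by elementary means.

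### 1.1. Contributions of this paper

The original proof, which is the only one we know of, uses five lemmas and a corollary. It imports the self-normalized inequality of Abbasi-Yadkori et al. (2011), a block-matrix eigenvalue bound of Walton and Zhang (2020), and the matrix Chernoff inequality of Tropp (2011). Our proof uses two lemmas and imports only Hoeffding's scalar bounds. There are three simplifications.

First, one inequality does two jobs. Lemma 1 says that a linear function of predictable regressors can explain only $O(d\log t)$ of the sum of squares of a bounded noise sequence. For the demand noise, this gives the confidence bound. For the price perturbations, a single substitution shows that their sum of squares becomes information about the price coefficient. This replaces the conditional information matrix, its Schur complement, and the last two imported results.

Second, we bound the estimation error in terms of the exploration that actually took place (Lemma 2). This bound holds whether or not earlier neighborhoods were correct. The second eigenvalue argument of the original proof, for clusters, is therefore unnecessary.

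Third, we count regret along each sample path, after the last time at which Lemma 2 fails. This requires no concentration bound for the arrivals to a cluster.

### 1.2. Literature review

**Related literature in dynamic pricing.** Semi-myopic policies were introduced by Keskin and Zeevi (2014). Nambiar et al. (2019) use random price shocks to identify the price coefficient, and Walton and Zhang (2020) analyze perturbed myopic prices under i.i.d. covariates. Wang et al. (2021) use linear bandit techniques to obtain bounds free of the smallest covariate eigenvalue for upper confidence bound and Thompson sampling policies. Theorem 2 below does this for the leading term of CSMP, using the standard elliptical potential argument (see Abbasi-Yadkori et al. 2011).

**Related literature in online clustering.** Clustering by comparing confidence balls appears in the bandit algorithm of Gentile et al. (2014); see Li et al. (2025) for recent developments. The closest work is Miao et al. (2022), to whom the model, the policy, and Theorem 1 are due. We retain their plan of identifying the clusters first, their triangle-inequality argument for neighborhoods, and their Taylor expansions of the revenue and the likelihood.

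**Related literature in regression and system identification.** Lemma 1 is not new. It is a fixed-time form of the self-normalized inequality, and we include its proof by the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011). Writing it as a bound on a penalized supremum follows the offset viewpoint of Rakhlin and Sridharan (2014) and Liang et al. (2015). The idea of bounding a Gram matrix from below through the near-orthogonality of noise and predictable regressors goes back at least to Lai and Wei (1982). Finite-sample versions appear in Sarkar and Rakhlin (2019) and Tsiamis and Pappas (2019). Our contribution is to reduce the analysis of CSMP to this idea.

### 1.3. Organization of the paper

Section 2 describes the model, Section 3 states the policy and the results, and Section 4 concludes. The E-Companion contains the complete proofs.

## 2. Problem Formulation

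We use the model of Miao et al. (2022). There are $n$ products and $T\ge2$ periods. All norms are Euclidean, and a prime denotes transposition. Period $t$ proceeds as follows.

i) The retailer sees a covariate vector $x_{i,t}=(1,z_{i,t}')'\in\mathcal X$ for each $i\in[n]$, where $z_{i,t}\in\mathbb R^d$, $d\geq1$, and $\|z_{i,t}\|\le1$. Covariates may depend on the past. The retailer then posts prices $p_{i,t}\in[\underline p,\overline p]\subset[0,\infty)$.

ii) A customer views product $i_t$, which equals $i$ with probability $q_i>0$, independently of everything so far. We write $x_t=x_{i_t,t}$, $p_t=p_{i_t,t}$, and $u_t=(x_t',p_t)'$.

iii) The customer's purchase $d_t\in\{0,1\}$ has conditional mean $\mu(u_t'\theta_{i_t})$.

The link function $\mu$ is known. The unknown parameters $\theta_i=(\alpha_i',\beta_i)'$ lie in a compact convex set $\Theta\subset\mathbb R^{d+2}$ and satisfy $\|\theta_i\|\le L$. We set $q:=\min_i q_i$, so that $n\le1/q$.

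**Regret.** Let $r_t(p):=p\,\mu(\alpha_{i_t}'x_t+\beta_{i_t}p)\in[0,\overline p]$ be the expected revenue, and let $p_t^*$ maximize it over $[\underline p,\overline p]$. The regret is

$$R(T):=\sum_{t=1}^T\mathbb E[r_t(p_t^*)-r_t(p_t)].$$

**Cluster of products.** The products are partitioned into $m$ clusters, and $\mathcal N_i$ denotes the cluster containing $i$. Parameters coincide within a cluster and are at distance at least $\gamma>0$ across clusters. The retailer does not know the partition, $m$, or $\gamma$.

## 3. Pricing Policy and Main Results

### 3.1. Description of the pricing policy

For a set of products $A\subseteq[n]$, let $\mathcal T_{A,t}:=\{s\le t:i_s\in A\}$ and $T_{A,t}:=|\mathcal T_{A,t}|$. With $\psi$ an antiderivative of $\mu$, the maximum likelihood estimator is

$$\hat\theta_{A,t}\in\arg\min_{\theta\in\Theta}\sum_{s\in\mathcal T_{A,t}}\big(\psi(u_s'\theta)-d_su_s'\theta\big),$$

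with ties broken by a fixed rule. The information matrix and the confidence bound are

$$V_{A,t}:=I+\sum_{s\in\mathcal T_{A,t}}u_su_s',\qquad B_{A,t}:=\sqrt{\frac{c(d+2)\log(1+t)}{\lambda_{\min}(V_{A,t})}}.$$

In subscripts we write $i$ for $\{i\}$.

**Algorithm 1 (CSMP; Miao et al. 2022).** The inputs are $c>0$ and $0<\Delta_0\le(\overline p-\underline p)/2$. In each period $t$, do the following.

1. **Individual estimation.** Compute $\hat\theta_{i,t-1}$ for every product $i$.
2. **Neighborhood construction.** For every $i$, set $\hat{\mathcal N}_{i,t}=\{j\in[n]:\|\hat\theta_{j,t-1}-\hat\theta_{i,t-1}\|\le B_{j,t-1}+B_{i,t-1}\}$.
3. **Clustered estimation.** For every $i$, compute $(\hat\alpha',\hat\beta)'=\hat\theta_{\hat{\mathcal N}_{i,t},t-1}$, and let $\hat p_{i,t}$ maximize $p\,\mu(\hat\alpha'x_{i,t}+\hat\beta p)$ over $[\underline p,\overline p]$.
4. **Pricing.** Draw $\Delta_{i,t}=\pm\Delta_0(1+T_{\hat{\mathcal N}_{i,t},t-1})^{-1/4}$ with an independent fair sign. Let $\tilde p_{i,t}$ be the projection of $\hat p_{i,t}$ onto $[\underline p+|\Delta_{i,t}|,\overline p-|\Delta_{i,t}|]$, and post $p_{i,t}=\tilde p_{i,t}+\Delta_{i,t}$.

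The upper limit on $\Delta_0$ only ensures that the interval in Step 4 is nonempty. We write $\hat{\mathcal N}_t,\hat p_t,\tilde p_t,\Delta_t$ for the values at $i=i_t$. Since $i_t\in\hat{\mathcal N}_t$, the perturbation seen by the customer satisfies

$$(\Delta_t/\Delta_0)^2=T_{\hat{\mathcal N}_t,t}^{-1/2}\in[t^{-1/2},1],\tag{1}$$

which is how Miao et al. (2022) specify it.

### 3.2. Theoretical performance of the CSMP algorithm

The assumptions are those of the original theorem.

**Assumption A.**

1. For $x\in\mathcal X$ and $(\alpha',\beta)'\in\Theta$, the function $p\,\mu(\alpha'x+\beta p)$ has a unique maximizer on $[\underline p,\overline p]$. This maximizer is $L_0$-Lipschitz in $(\alpha'x,\beta)$, and it is an interior point when the parameter is one of the $\theta_i$.
2. The function $\mu$ is twice continuously differentiable. At every point $\alpha'x+\beta p$ with $x\in\mathcal X$, $(\alpha',\beta)'\in\Theta$, and $p\in[\underline p,\overline p]$, it satisfies $0<l_1\le\dot\mu\le L_1$ and $|\ddot\mu|\le L_2$.
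3. There are $c_0,t_0>0$ such that $\lambda_{\min}\big(\sum_{s\in\mathcal T_{i,t}}x_sx_s'\big)\ge c_0T_{i,t}$ whenever $i\in[n]$, $t\le T$, and $T_{i,t}\ge t_0$.

**Theorem 1 (Miao et al. 2022).** *Under Assumption A, for every $c\ge20/l_1^2$ the regret of CSMP satisfies*

$$R(T)=O\left(\frac{d^2\log^2(dT)}{\min_{i\in[n]}q_i^2}+d\sqrt{mT}\log T\right).\tag{2}$$

*In particular, if all $q_i$ are of order $1/n$, the regret is $\tilde O(d\sqrt{mT})$ when $T$ is large relative to $n$.*

As in the original, $O(\cdot)$ hides $c,\Delta_0,\gamma,\overline p,L$ and the constants of Assumption A, and $\tilde O(\cdot)$ also hides logarithms. The second assertion is read off from (2), since $d^2n^2\le d\sqrt{mT}$ once $T\ge d^2n^4/m$.

We prove (2) with explicit constants. Define

$$\Lambda_t:=4(d+2)\log(1+t),\qquad \rho:=2+\overline p^2,\qquad \tilde L:=LL_1+\tfrac12\overline pL^2L_2,$$

$$\kappa:=\frac2{c_0}+\frac2{\Delta_0^2}\Big(1+\frac{2\overline p^2}{c_0}\Big),\qquad M:=\max\Big\{\rho,\ t_0,\ 10\kappa,\ \frac{5c\kappa}{\gamma^2}\Big\},\qquad \tau:=\Big(\frac{2M\Lambda_T}{q}\Big)^2.$$

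Section EC.1 shows that

$$R(T)\le2\overline p(\tau+6)+4\tilde L\big(c\kappa L_0^2\Lambda_T+4\Delta_0^2\big)\sqrt{mT}.\tag{3}$$

This implies (2) because $\Lambda_T=O(d\log T)$.

The idea is as follows. For a product or a cluster, the squared estimation error is at most of order $\Lambda_T/W$, where $W$ is the sum of the squared perturbations it has received. By (1), every product has $W$ of order at least $q\sqrt t$, however wrong the neighborhoods are. This reveals the clusters by about time $\tau$. From then on, a cluster with $k$ views has $W$ of order at least $\sqrt k$, so its next view costs $O(\Lambda_T/\sqrt k)$.

**Remark 1 (Random covariates).** The proof uses A-3 only on the realized sample path, after all probability estimates have been made. If A-3 holds only with probability $1-\delta$, as is typical for i.i.d. covariates, then (3) holds with an additional term $\overline p\delta T$.

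**Remark 2 (Dependence on $c_0$).** Taking the trace of the $z$-block in A-3 shows that $c_0\le1/d$, so the dependence on $c_0$ matters when $d$ is large. The coefficient of $\sqrt{mT}$ is of order $c_0^{-2}$ in the original proof and of order $c_0^{-1}$ in (3). The next result removes this dependence. It is not needed for Theorem 1.

**Theorem 2.** *Under the conditions of Theorem 1, $R(T)\le K(\tau+d\sqrt{mT}\log T)$, where $K$ depends only on $\overline p,\Delta_0,L,L_0,l_1,L_1$, and $L_2$.*

## 4. Conclusion

The regret bound of CSMP follows from one inequality about fitting noise, applied to the purchases and to the price perturbations. Miao et al. (2022) also study a modified policy for clusters whose parameters agree only approximately. We have not treated that extension, and it would be interesting to see whether its analysis can be shortened in the same way.

---

# E-Companion

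We use two textbook facts (Hoeffding 1963).

**(H1)** If $|\eta|\le1$ and $\mathbb E[\eta\mid\mathcal G]=0$, then $\mathbb E[e^{y\eta}\mid\mathcal G]\le e^{y^2/2}$ for every $\mathcal G$-measurable real $y$.

**(H2)** If $X$ is binomial with parameters $t$ and $p$, then $\mathbb P(X\le(p-\delta)t)\le e^{-2\delta^2t}$ for $\delta\ge0$.

## EC.1. Proof of Theorem 1

A *group* is either a single product or a true cluster. There are at most $2n$ groups, and the products of a group $A$ share a parameter $\theta_A$. The exploration that $A$ has received by time $t$ is

$$W_{A,t}:=\sum_{s\in\mathcal T_{A,t}}(\Delta_s/\Delta_0)^2.$$

Let $\mathcal E_t$ be the event that every group $A$ satisfies $W_{A,t}>0$ and

$$\|\hat\theta_{A,t}-\theta_A\|^2\le B_{A,t}^2\le\frac{c\kappa\Lambda_T}{4W_{A,t}}<\frac{\gamma^2}{16}.\tag{EC.1}$$

Lemma 2 below shows that $\mathcal E_t$ fails with probability at most $5n(1+t)^{-3}$ for $\tau\le t\le T$.

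**Identifying the clusters.** Call a time $t\in\{0,\dots,T-1\}$ *bad* if $t<\tau$ or $\mathcal E_t$ fails, and let $\sigma$ be one plus the last bad time. Since $n\le1/q\le\tau$,

$$\mathbb E[\sigma]\le\tau+1+\sum_{t\ge\tau}(1+t)\frac{5n}{(1+t)^{3}}\le\tau+1+\frac{5n}{\tau}\le\tau+6.\tag{EC.2}$$

For $\sigma<t\le T$, the event $\mathcal E_{t-1}$ holds. Hence, for any products $i$ and $j$, the distance $\|\hat\theta_{i,t-1}-\hat\theta_{j,t-1}\|$ differs from $\|\theta_i-\theta_j\|$ by at most $B_{i,t-1}+B_{j,t-1}<\gamma/2$. The true distance is either $0$ or at least $\gamma$, so the test in Step 2 passes exactly when $\theta_i=\theta_j$. Thus

$$\hat{\mathcal N}_t=\mathcal N_{i_t}\qquad\text{for }\sigma<t\le T.\tag{EC.3}$$

**Counting the regret.** For each cluster $A$, set aside its first $2T_{A,\sigma}$ views, or all its views if there are fewer. This removes at most $2\sigma$ periods, which cost at most $2\overline p\sigma$ in total.

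Consider a remaining view of cluster $A$, in period $t$, and let $k:=T_{A,t-1}\ge2T_{A,\sigma}$. Then $t>\sigma$, so $\mathcal E_{t-1}$ holds and $k\ge1$. At least $k/2$ of the $k$ earlier views of $A$ occur after time $\sigma$. By (1) and (EC.3), each of these adds at least $k^{-1/2}$ to $W_{A,t-1}$, and the current perturbation has $\Delta_t^2=\Delta_0^2(k+1)^{-1/2}$. Therefore

$$W_{A,t-1}\ge\sqrt k/2,\qquad\Delta_t^2\le\Delta_0^2/\sqrt k.\tag{EC.4}$$

Write $\hat\theta_{A,t-1}-\theta_A=(a',b)'$, where $b$ is the price coordinate. By (EC.3) and A-1, $(\hat p_t-p_t^*)^2\le L_0^2((a'x_t)^2+b^2)$. Step 4 gives $|p_t-\hat p_t|\le2|\Delta_t|$. Moreover, $\dot r_t(p_t^*)=0$ by A-1, and $|\ddot r_t(p)|=|2\beta_{i_t}\dot\mu+p\beta_{i_t}^2\ddot\mu|\le2\tilde L$ by A-2. Taylor's theorem yields

$$r_t(p_t^*)-r_t(p_t)\le\tilde L(p_t-p_t^*)^2\le2\tilde L\Big(L_0^2\big((a'x_t)^2+b^2\big)+4\Delta_t^2\Big).\tag{EC.5}$$

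Since $\|x_t\|^2\le2$, (EC.1) and (EC.4) give $(a'x_t)^2+b^2\le c\kappa\Lambda_T/\sqrt k$. This view therefore costs at most $2\tilde L(c\kappa L_0^2\Lambda_T+4\Delta_0^2)/\sqrt k$. Summing over the $m$ clusters and using the Cauchy–Schwarz inequality,

$$\sum_{A}\sum_{k=1}^{T_{A,T}}\frac1{\sqrt k}\le2\sum_A\sqrt{T_{A,T}}\le2\sqrt{mT}.\tag{EC.6}$$

So on every sample path the total revenue gap is at most

$$2\overline p\sigma+4\tilde L\big(c\kappa L_0^2\Lambda_T+4\Delta_0^2\big)\sqrt{mT}.$$

Taking expectations and applying (EC.2) gives (3). $\square$

It remains to prove the two lemmas.

**Lemma 1.** *Let $(\mathcal G_s)$ be a filtration. Let $y_s\in\mathbb R^{d+2}$ be $\mathcal G_s$-measurable with $\|y_s\|^2\le\rho$, and let $\eta_s\in[-1,1]$ be $\mathcal G_{s+1}$-measurable with $\mathbb E[\eta_s\mid\mathcal G_s]=0$. For each $t\ge\rho$, with probability at least $1-(1+t)^{-3}$,*

$$\|w\|^2+\sum_{s\le t}(\eta_s-y_s'w)^2\ \ge\ \sum_{s\le t}\eta_s^2-\Lambda_t\qquad\text{for all }w\in\mathbb R^{d+2}.\tag{EC.7}$$

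*Proof.* Let $D:=d+2\ge3$ and

$$Q(w):=\sum_{s\le t}\big(2\eta_sy_s'w-(y_s'w)^2\big)-\|w\|^2.$$

Let $w^*$ maximize this concave quadratic. Then (EC.7) says that $Q(w^*)\le\Lambda_t$.

For fixed $w$, applying (H1) successively for $s=t,\dots,1$ gives $\mathbb E[e^{Q(w)/2}]\le e^{-\|w\|^2/2}$. The eigenvalues of $I+\sum_{s\le t}y_sy_s'$ are at most $1+\rho t\le(1+t)^2$, so $Q(w)\ge Q(w^*)-(1+t)^2\|w-w^*\|^2$. Integrating over $w$,

$$\frac{(2\pi)^{D/2}}{(1+t)^{D}}\,\mathbb E\big[e^{Q(w^*)/2}\big]\le\mathbb E\int_{\mathbb R^D}e^{Q(w)/2}\,dw\le(2\pi)^{D/2}.$$

By Markov's inequality, $\mathbb P(Q(w^*)>\Lambda_t)\le(1+t)^De^{-\Lambda_t/2}=(1+t)^{-D}$. $\square$

**Lemma 2.** *If $\tau\le t\le T$, then $\mathbb P(\mathcal E_t)\ge1-5n(1+t)^{-3}$.*

*Proof.* Let $\tilde u_s:=(x_s',\tilde p_s)'$ and $\epsilon_s:=d_s-\mu(u_s'\theta_{i_s})$. Note that $t\ge\tau\ge\rho$. For each group $A$ we apply Lemma 1 twice, taking $\eta_s=0$ and $y_s=0$ when $i_s\notin A$.

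- *Perturbations.* Take $(\eta_s,y_s)=(\Delta_s/\Delta_0,\tilde u_s)$, with $\mathcal G_s$ generated by the history before period $s$, the covariates of period $s$, and $i_s$. These determine $\tilde u_s$ and $|\Delta_s|$, and given them the sign of $\Delta_s$ is fair.
- *Purchases.* Take $(\eta_s,y_s)=(\epsilon_s,u_s)$, with the signs of period $s$ added to $\mathcal G_s$.

Also, by (H2), each product has $T_{i,t}\ge qt/2$ except with probability $e^{-q^2t/2}\le e^{-\Lambda_T}\le(1+t)^{-3}$. Altogether we have excluded at most $5n$ events, each of probability at most $(1+t)^{-3}$. We show that $\mathcal E_t$ holds outside them. The rest of the argument is deterministic.

Fix a group $A$ and write $N,W,V$ for $T_{A,t},W_{A,t},V_{A,t}$. All sums run over $\mathcal T_{A,t}$. By (1) and $t\ge\tau$,

$$N\ge W\ge N/\sqrt t\ge q\sqrt t/2\ge M\Lambda_T.\tag{EC.8}$$

In particular, $W\ge2\Lambda_t$. Applied to single products, (EC.8) also gives $T_{i,t}\ge t_0$ for every $i$.

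**The smallest eigenvalue.** Let $v=(a',b)'$ be any vector, so that $u_s'v=\tilde u_s'v+b\Delta_s$. If $b\ne0$, put $w=-v/(b\Delta_0)$ in (EC.7) for the perturbations and multiply by $b^2\Delta_0^2$. This gives

$$v'Vv=\|v\|^2+\sum(b\Delta_s+\tilde u_s'v)^2\ge b^2\Delta_0^2(W-\Lambda_t)\ge\tfrac12\Delta_0^2Wb^2,\tag{EC.9}$$

which is trivially true when $b=0$.

For the other coordinates, sum A-3 over the products in $A$ and use $a'x_s=u_s'v-bp_s$ to get

$$c_0N\|a\|^2\le\sum(a'x_s)^2\le2v'Vv+2N\overline p^2b^2.$$

Multiply by $W/(c_0N)$, add $Wb^2$, and use $W\le N$ and (EC.9):

$$W\|v\|^2\le\frac2{c_0}v'Vv+\Big(1+\frac{2\overline p^2}{c_0}\Big)Wb^2\le\kappa\,v'Vv.$$

Hence $\lambda_{\min}(V)\ge W/\kappa\ge10$ by (EC.8), and

$$B_{A,t}^2=\frac{c\Lambda_t}{4\lambda_{\min}(V)}\le\frac{c\kappa\Lambda_T}{4W}\le\frac{c\kappa}{4M}<\frac{\gamma^2}{16}.$$

**The estimation error.** Now let $v=\hat\theta_{A,t}-\theta_A$. The negative log-likelihood at $\hat\theta_{A,t}$ is at most its value at $\theta_A$. Taylor's theorem and $\dot\mu\ge l_1$ therefore give $\frac{l_1}2\sum(u_s'v)^2\le\sum\epsilon_su_s'v$. With $w=l_1v/2$, this inequality and (EC.7) for the purchases yield

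$$2\big(w'Vw-\|w\|^2\big)=2\sum(u_s'w)^2\le2\sum\epsilon_su_s'w\le w'Vw+\Lambda_t.$$

Since $\lambda_{\min}(V)\ge10$, we have $2\|w\|^2\le w'Vw/5$, and so $w'Vw\le5\Lambda_t/4$. Equivalently,

$$v'Vv\le5\Lambda_t/l_1^2.\tag{EC.10}$$

For $c\ge20/l_1^2$, the right-hand side is at most $c\Lambda_t/4$. Dividing by $\lambda_{\min}(V)$ gives $\|v\|^2\le B_{A,t}^2$, which completes (EC.1). $\square$

## EC.2. Proof of Theorem 2

Add (EC.9) and (EC.10), for every group, to the definition of $\mathcal E_t$. Lemma 2 remains valid, because its proof establishes them on the same event. Follow the proof of Theorem 1 through (EC.5). We may assume $T>\tau$, since otherwise $R(T)\le\overline p\tau$.

For a view of cluster $A$ in period $t$, let $h_t:=u_t'V_{A,t-1}^{-1}u_t\in[0,\rho]$. If the view was not set aside, let $v=(a',b)'=\hat\theta_{A,t-1}-\theta_A$. Then (EC.4), (EC.9), (EC.10), and the Cauchy–Schwarz inequality give

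$$b^2\le\frac{20\Lambda_T}{l_1^2\Delta_0^2\sqrt k},\qquad(a'x_t)^2\le2(u_t'v)^2+2\overline p^2b^2\le\frac{10\Lambda_T}{l_1^2}h_t+2\overline p^2b^2.$$

At every view of $A$ we have $\det V_{A,t}=(1+h_t)\det V_{A,t-1}$ and $h_t\le(1+\rho)\log(1+h_t)$. Since $T\ge\rho$,

$$\sum_{t\in\mathcal T_{A,T}}h_t\le(1+\rho)\log\det V_{A,T}\le(1+\rho)(d+2)\log(1+\rho T)\le(1+\rho)\Lambda_T.$$

Substituting into (EC.5) and summing with (EC.4) and (EC.6) gives

$$R(T)\le2\overline p(\tau+6)+K_1\big(m\Lambda_T^2+\Lambda_T\sqrt{mT}\big),$$

where $K_1$ depends only on $\overline p,\Delta_0,\tilde L,L_0$, and $l_1$. The theorem follows because $m\Lambda_T^2\le\Lambda_T^2/q\le\tau$. $\square$
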